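# A square-root law for the communication cost of distributed multi-task learning with matrix sparsity regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** This work determines how many bits must be communicated to approximately solve multi-task learning with $\ell_{2,1}$-norm regularization. Suppose that $K$ workers each hold one task with $d$ features and at most $m\le d$ instances. In the worst case, existing methods exchange at least one $d$-dimensional vector with every worker. We give a method that attains any constant approximation factor above $\sqrt2$ with $\tilde O(d+K\sqrt{dm})$ bits in total, counting both directions. It applies to all nonnegative convex losses, needs no ridge term, and does not depend on a condition number. For constant factors between $1$ and $\sqrt2$, we give a method that uses $\tilde O(d+K\min\{d,Km\})$ bits. Finally, we prove that both costs are optimal up to logarithmic factors among all randomized protocols, even for the squared loss.

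**Keywords** Distributed learning · Multi-task learning · Feature screening · Communication complexity

## 1 Introduction

Multi-task learning (MTL) (Caruana 1997) trains related models together so that each benefits from the data of the others. It is most useful when there are many tasks, many features and few instances per task. Such data are often spread over many owners. Consider a service that learns one prediction model for each of its users. A user's phone stores a small number of high-dimensional records, and the user is billed for every bit uploaded or downloaded. It is then important to know how many bits joint learning requires, and in particular whether every user must pay for every feature.

Several distributed MTL methods have been developed. Liu et al. (2017) and Smith et al. (2017) adapted COCOA+ (Ma et al. 2015) to task-relationship models. For joint feature selection with the $\ell_{2,1}$-norm (Obozinski et al. 2010), Wang et al. (2016) gave a one-round estimator under statistical assumptions on the data. The closest work to ours is that of Zhou et al. (2020). They added a ridge term, accelerated the dual updates, and proposed feature screening as a way to shorten messages. Their screening rule gives large savings in experiments, but no bound on the savings is proved, and they left regularizers that are not strongly convex as an open problem. In the worst case, each of these methods communicates at least $dK$ numbers.

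In this paper, we study the $\ell_{2,1}$-norm without a ridge term. We show that the number of bits necessary and sufficient for a constant approximation factor $c$ is

$$
\tilde\Theta\big(d+K\sqrt{dm}\big)\quad\text{if } c>\sqrt2,\qquad\qquad \tilde\Theta\big(d+K\min\{d,Km\}\big)\quad\text{if } 1<c<\sqrt2 .
$$

Specifically, there are three contributions. (1) We present a method in which the cost of examining the $d$ features is shared among all workers. Beyond its share, a worker pays only the square root of the size $dm$ of its dataset. The factor $\sqrt2$ affects only the regularizer, and the dual problem is solved to relative error $\epsilon$. (2) We add a second screening step that reduces the primal factor to $1+\epsilon$. (3) We prove matching lower bounds that allow arbitrary local computation and any number of rounds. When $Km\ge d$, the optimal cost per worker therefore jumps from about $\sqrt{dm}$ to about $d$ as $c$ falls below $\sqrt2$.

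Bit complexity has been studied for other problems. Vempala et al. (2020) and Ghadiri et al. (2024) considered regression and linear programming with one shared solution. Acharya et al. (2019) obtained communication sublinear in $d$ for a single task with identically distributed, norm-bounded data. Cummings et al. (2016) showed that a coordinator who already knows all the data can coordinate a separable convex program by broadcasting one price per coupling constraint. In our setting, the master starts with no data, and delivering $d$ prices to every worker would itself cost $dK$. Our method builds on the variational form of the $\ell_{2,1}$-norm (Argyriou et al. 2008), randomized multiplicative updates (Grigoriadis and Khachiyan 1995; Koufogiannakis and Young 2014), and leverage-score sampling (Drineas et al. 2006; Spielman and Srivastava 2011). Our lower bounds use information and cut-and-paste arguments (Bar-Yossef et al. 2004; Braverman et al. 2016), together with the idea of isolating one link (Phillips et al. 2012).

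## 2 Notation and preliminaries

Bold lowercase and uppercase letters denote vectors and matrices.

- $[d]=\{1,\dots,d\}$, $[x]_+=\max(x,0)$, and $\mathbf 1$ is the all-ones vector.
- $\|\cdot\|$ is the Euclidean norm, $\mathbf W_{j\cdot}$ is the $j$th row of $\mathbf W$, and $\|\mathbf W\|_{2,1}=\sum_j\|\mathbf W_{j\cdot}\|$.
- $\preceq$ is the positive semidefinite order, and $\mathrm{eig}_{\max}$ is the largest eigenvalue.
- $\mathrm{Poi}(x)$ is a Poisson variable with mean $x$. $\mathrm{TV}$ is total variation distance, and $I(\cdot\,;\cdot)$ is mutual information in nats.
- $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $dK/\epsilon$.

**Definition 1** A *protocol* runs on $K$ workers and a master, with one private link between the master and each worker. The master has no input. A worker's messages and output depend only on its data, its own conversation, and public or private random coins. The possible conversations on a link form a prefix-free set of bit strings. The *cost* is the expected total number of bits on all links, maximized over inputs.

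A message sent to all workers is thus charged $K$ times.

**Lemma 1** (Bar-Yossef et al. 2004) *Suppose that $p\ge2$ players hold subsets of $[d]$ that either are pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Deciding which case holds with error at most $1/3$ requires $\Omega(d/p^2)$ bits in the worst case, even if all players see all messages.*

The next lemma is proved by the method of Ahlswede and Winter (2002).

**Lemma 2** *Let $\beta\in(0,1/10]$ and $\varrho>0$, and let $(\mathcal F_i)$ be a filtration. For $i\in[N]$, let $\Delta_i\ge0$, $h_i>0$ and $\mathbf b_i\in\mathbb R^r$ be $\mathcal F_{i-1}$-measurable, with $h_i\|\mathbf b_i\|^2\le\varrho$. Let $\tilde\Delta_i$ be $\mathcal F_i$-measurable, with law $h_i\,\mathrm{Poi}(\Delta_i/h_i)$ given $\mathcal F_{i-1}$. Put $\mathbf S=\sum_i\Delta_i\mathbf b_i\mathbf b_i^\top$ and $\tilde{\mathbf S}=\sum_i\tilde\Delta_i\mathbf b_i\mathbf b_i^\top$. Then both $\mathbf Z=\mathbf S-(1+\beta)\tilde{\mathbf S}$ and $\mathbf Z=\tilde{\mathbf S}-(1+\beta)\mathbf S$ satisfy*

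$$\mathbb E\exp\big(\beta\,\mathrm{eig}_{\max}(\mathbf Z)/\varrho\big)\le r .$$

## 3 Problem setup

Worker $k$ holds $\mathbf X^k=[\mathbf x_1^k,\dots,\mathbf x_{n_k}^k]\in\mathbb R^{d\times n_k}$ and convex losses $f_{ki}:\mathbb R\to[0,\infty)$, which incorporate the labels. We assume $n_k\le m\le d$ and put $n=\sum_kn_k$. The upper bounds use only $\operatorname{rank}\mathbf X^k\le m$, so larger datasets are covered by $m=d$. For $\mathbf W=[\mathbf w^1,\dots,\mathbf w^K]\in\mathbb R^{d\times K}$ and $\lambda>0$, the problem is

$$\min_{\mathbf W}\ \frac1n\sum_{k=1}^K\sum_{i=1}^{n_k}f_{ki}\big(\langle\mathbf x_i^k,\mathbf w^k\rangle\big)+\lambda\|\mathbf W\|_{2,1}.\tag{1}$$

The parameters $d,K,m,n,\lambda$ are public. Let $F_k(\mathbf z)=\frac1{\lambda n}\sum_if_{ki}(z_i)$ and $F(\mathbf W)=\sum_kF_k(\mathbf X^{k\top}\mathbf w^k)$. Dividing (1) by $\lambda$ gives

$$\min_{\mathbf W}\ \big\{P(\mathbf W)=F(\mathbf W)+\|\mathbf W\|_{2,1}\big\}.\tag{2}$$

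Let $\mathbf W_\star$ be a minimizer and $P_\star=P(\mathbf W_\star)$.

**Definition 2** A protocol is a *$c$-approximation* if, on every input, each worker $k$ outputs its own model $\mathbf w^k$ and $\mathbb EP(\mathbf W)\le cP_\star$.

Each worker can compute its local lasso value $p_k=\min_{\mathbf w}\{F_k(\mathbf X^{k\top}\mathbf w)+\|\mathbf w\|_1\}$. Our only numerical assumption is that the binary exponent of each nonzero $p_k$ can be written with $O(\log(dK))$ bits. These exponents are sent once to fix a common scale.

### 3.1 Dual problem

With $F_k^*$ the convex conjugate of $F_k$ and $\boldsymbol\alpha^k\in\mathbb R^{n_k}$, the dual of (2) is

$$\max_{\boldsymbol\alpha}\ \Big\{D(\boldsymbol\alpha)=-\sum_kF_k^*(-\boldsymbol\alpha^k)\Big\}\quad\text{s.t.}\quad\sum_k(\mathbf X^k\boldsymbol\alpha^k)_j^2\le1,\quad j\in[d].\tag{3}$$

Every feasible point satisfies $D(\boldsymbol\alpha)\le P_\star$.

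### 3.2 Feature weights

For weights $\boldsymbol\omega\ge\mathbf 0$ and any $\mathbf W$ whose nonzero rows lie in the support of $\boldsymbol\omega$,

$$\|\mathbf W\|_{2,1}\le\frac12\sum_{j,k}\frac{(w^k_j)^2}{\omega_j}+\frac12\|\boldsymbol\omega\|_1,\tag{4}$$

where $0/0=0$. For fixed weights, the right-hand side separates over workers.

A worker does not need to know the weights entry by entry. Let the columns of $\mathbf B^k$ be an orthonormal basis of the column space of $\mathbf X^k$, and let $\mathbf b_{jk}^\top$ be the $j$th row of $\mathbf B^k$. Define

$$\mathbf M_k(\boldsymbol\omega)=\sum_j\omega_j\mathbf b_{jk}\mathbf b_{jk}^\top .$$

Then $\mathbf M_k(\mathbf 1)=\mathbf I$, and the *leverage scores* $\|\mathbf b_{jk}\|^2$ sum over $j$ to at most $m$. Workers of rank zero are omitted from matrix inequalities.

**Lemma 3** *Suppose that $\boldsymbol\zeta>\mathbf 0$, $\boldsymbol\omega\ge\mathbf 0$ and $\mathbf M_k(\boldsymbol\zeta)\preceq\mathbf M_k(\boldsymbol\omega)$. For every $\mathbf w$ there is a vector $\mathbf w'$, supported on the support of $\boldsymbol\omega$, such that $\mathbf X^{k\top}\mathbf w'=\mathbf X^{k\top}\mathbf w$ and $\sum_j(w_j')^2/\omega_j\le\sum_jw_j^2/\zeta_j$.*

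## 4 Distributed optimization with sublinear communication

The method takes an accuracy $\beta\in(0,1/10]$ and a positive upper bound $\Gamma\ge P_\star$. Section 5.2 explains how to find $\Gamma$. We define

- $\chi=dK/\beta$ and $\ell=20\ln\chi$;
- $\tau=\sqrt{m/d}$, $\ \delta=\beta\Gamma/d$, and $h=\beta\delta/(\ell\tau)$;
- $L=\lceil\ell/\beta^2\rceil$, $\ \Lambda=K+\lceil2d^2/\beta^2\rceil$, and $T=L\Lambda$.

Each worker first screens its features using only local data, and keeps the list

$$\mathcal H_k=\{j:\|\mathbf b_{jk}\|^2>\tau\},\qquad|\mathcal H_k|\le m/\tau=\sqrt{dm}.$$

The master maintains weights $\boldsymbol\eta$ and a sampled copy $\tilde{\boldsymbol\eta}$. All workers know $\tilde{\boldsymbol\eta}$, while worker $k$ knows $\eta_j$ only for $j\in\mathcal H_k$. Its view of the weights is

$$\zeta_j^k=\begin{cases}\delta+\eta_j,&j\in\mathcal H_k,\\ \delta+\tilde\eta_j,&j\notin\mathcal H_k,\end{cases}$$

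and its subproblem, which we assume is solved exactly, is

$$\mathbf w^k=\operatorname*{argmin}_{\mathbf w}\ F_k(\mathbf X^{k\top}\mathbf w)+\frac12\sum_j\frac{w_j^2}{\zeta_j^k}.\tag{5}$$

By the optimality condition, there are $\boldsymbol\alpha^k$ and $\mathbf u^k$ with

$$-\boldsymbol\alpha^k\in\partial F_k(\mathbf X^{k\top}\mathbf w^k),\qquad\mathbf u^k=\mathbf X^k\boldsymbol\alpha^k,\qquad w_j^k=\zeta_j^ku_j^k.\tag{6}$$

The vector $\mathbf u^k$ is never sent. Instead, the workers occasionally vote for single features.

**Algorithm 1** Distributed optimization for (2)

1. Each worker sends $\mathcal H_k$. Initialize $\boldsymbol\eta=\tilde{\boldsymbol\eta}=\delta\mathbf 1$.
2. For $t=1,\dots,T$:
   - (a) Each worker that received an update in the previous step (every worker if $t=1$) solves (5) and sends $\nu_k=\lceil\|\mathbf u^k\|^2\rceil$. The others keep their solutions.
   - (b) The master polls at most one worker, choosing worker $k$ with probability $\nu_k/\Lambda$. That worker votes for feature $j$ with probability $(u_j^k)^2/\nu_k$, and otherwise abstains.
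   - (c) If $j$ receives a vote, the master sets $\Delta=\beta\eta_j$ and draws $Y\sim\mathrm{Poi}(\Delta/h)$. It adds $\Delta$ to $\eta_j$ and $hY$ to $\tilde\eta_j$. It sends the update "vote $j$" to each worker with $j\in\mathcal H_k$, and $Y$ copies of the update "token $j$" to all workers.
   - (d) If $\Lambda$ divides $t$, the master divides $\boldsymbol\eta$ and $\tilde{\boldsymbol\eta}$ by $1+\beta$ and sends the update "decay" to all workers.
3. Worker $k$ outputs $\widehat{\mathbf w}^k=\frac1T\sum_t\mathbf w_t^k$ and $\widehat{\boldsymbol\alpha}^k=\frac1{(1+\beta)T}\sum_t\boldsymbol\alpha_t^k$.

A subscript $t$ denotes the value just after (a) in step $t$. Updates carry the step number, so workers can form these averages. Every message in the loop has $O(\ell)$ bits. Each block of $\Lambda$ steps ending in a decay is called an *epoch*.

**Remark 1** For constant $\beta$, a worker tracks at most $m/\tau$ weights exactly and receives $\tilde O(d\tau)$ tokens. Balancing these quantities gives $\sqrt{dm}$. One worker may use the exact weight of a feature while another uses its sampled weight, so (4) must pay for both $\boldsymbol\eta$ and $\tilde{\boldsymbol\eta}$. This is the origin of the factor $\sqrt2$.

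## 5 Convergence analysis

This section bounds the error and the cost of Algorithm 1. Proofs are given in the appendices. Define

$$F_t=F(\mathbf W_t),\qquad Q_t=\sum_{j,k}\frac{(w^k_{t,j})^2}{\zeta^k_{t,j}},\qquad g_{t,j}=\sum_k(u^k_{t,j})^2,$$

$$N_t=\|\boldsymbol\eta_t\|_1,\qquad R_t=\sum_j\eta_{t,j}\,g_{t,j},\qquad\boldsymbol\omega_t=(1+\beta)\boldsymbol\eta_t+2\delta\mathbf 1 .$$

A bar denotes an expected time average, as in $\bar Q=\frac1T\sum_t\mathbb EQ_t$. Let $V_j$ be the total number of votes for feature $j$.

### 5.1 Guarantee for one run

Each worker's view is accurate on its own data, although the votes depend on earlier samples.

**Lemma 4** *Let $\sigma_t$ be the least number such that, for all $k$,*

$$\mathbf M_k(\boldsymbol\eta_t)\preceq(1+\beta)\mathbf M_k(\boldsymbol\zeta_t^k)+\sigma_t\mathbf I,\qquad\mathbf M_k(\boldsymbol\zeta_t^k)\preceq\mathbf M_k(\boldsymbol\omega_t)+\sigma_t\mathbf I.$$

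*For each $t$, we have $\Pr[\sigma_t>0]\le\chi^{-9}$ and $\mathbb E[\sigma_t]_+\le\delta\chi^{-9}$.*

The next lemma rests on the balance between votes and decay. A feature that kept violating its constraint in (3) would acquire an impossibly large weight. A feature whose constraint stayed slack would lose its weight.

**Lemma 5** *Algorithm 1 is well defined and satisfies*

$$\mathbb EV_j\le(1+\beta)L,\qquad\bar F+\bar Q\le P_\star+\beta\Gamma,\qquad\bar N\le\bar Q+4\beta\Gamma,\qquad\bar R\le2\Gamma .$$

*Its cost is $O(d\ell^2/\beta^2+K\sqrt{dm}\,\ell^3/\beta^3)$.*

### 5.2 Guarantee for an unknown optimal value

Runs of Algorithm 1 at constant accuracy suffice to find $\Gamma$.

**Lemma 6** *At cost $\tilde O(d+K\sqrt{dm})$, the parties either detect that $P_\star=0$, in which case $\mathbf W=\mathbf 0$ is optimal, or agree on a random number $\Gamma$ such that $\Gamma\ge P_\star$ always and $\mathbb E\Gamma\le11P_\star$.*

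**Theorem 1** *Let $\epsilon\in(0,1]$. Apply Lemma 6 and then Algorithm 1 with $\beta=\epsilon/100$. The total cost is $\tilde O(d/\epsilon^2+K\sqrt{dm}/\epsilon^3)$, and*

$$\mathbb E\Big[F(\widehat{\mathbf W})+\tfrac1{\sqrt2}\|\widehat{\mathbf W}\|_{2,1}\Big]\le(1+\epsilon)P_\star .$$

*In particular, the protocol is a $\sqrt2(1+\epsilon)$-approximation. Furthermore, $\mathbb ED(\widehat{\boldsymbol\alpha})\ge(1-\epsilon)P_\star$, where a point that is infeasible for (3) is given value zero.*

## 6 Further reduce the error via a second screening step

To remove the factor $\sqrt2$, all workers must use the same weights. We therefore construct one sparse weight vector that serves all tasks.

**Algorithm 2** Joint feature screening for (2)

1. Stop Algorithm 1 just after (a) in a uniformly random step $t\in[T]$. Put $\kappa_0=Km/\Gamma$.
2. Worker $k$ computes $\kappa_{jk}=\mathbf b_{jk}^\top\mathbf M_k(\boldsymbol\zeta_t^k)^{-1}\mathbf b_{jk}$. It sends $(j,\lceil\kappa_{jk}/\kappa_0\rceil)$ whenever $\kappa_{jk}>\kappa_0$.
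3. The master sets $\widehat\kappa_j=\kappa_0\max\{1,\max_k\lceil\kappa_{jk}/\kappa_0\rceil\}$ and $h_j=\beta^2/(\ell\widehat\kappa_j)$. It draws independent $Y_j\sim\mathrm{Poi}(\omega_{t,j}/h_j)$.
4. The master sends the integers $(j,\widehat\kappa_j/\kappa_0,Y_j)$ with $Y_j>0$ to all workers. They form the weights $\omega_j'=\frac{1+\beta}{1-\beta}h_jY_j$.
5. If $\mathbf M_k(\boldsymbol\zeta_t^k)\preceq\mathbf M_k(\boldsymbol\omega')$, worker $k$ applies Lemma 3 to $\mathbf w_t^k$ and outputs the result. Otherwise it outputs its local lasso solution.

**Theorem 2** *Let $\epsilon\in(0,1]$. Applying Lemma 6 and then Algorithm 2 with $\beta=\epsilon/100$ gives a $(1+\epsilon)$-approximation of cost $\tilde O\big((d+K\min\{d,Km\})/\epsilon^3\big)$.*

## 7 Lower bounds

We now show that, for constant $\epsilon$, neither cost can be improved by more than logarithmic factors. In this section, $c>1$ is fixed, $d$ and $K$ exceed a constant depending on $c$, and $1\le m\le d$. Implied constants may depend on $c$. Both theorems hold for the squared loss with features in $\{0,1\}$.

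**Theorem 3** *Every $c$-approximation has cost $\Omega(d+K\sqrt{dm}/\log d)$.*

**Theorem 4** *If $c<\sqrt2$, every $c$-approximation has cost $\Omega(K\min\{d,Km\})$.*

Together with Theorems 1 and 2, these give the main result.

**Corollary 1** *The minimum cost of a $c$-approximation for (1) is $\tilde\Theta(d+K\sqrt{dm})$ if $c>\sqrt2$, and $\tilde\Theta(d+K\min\{d,Km\})$ if $1<c<\sqrt2$.*

**Remark 2** Theorem 4 also limits what screening can achieve. When $Km\ge d$, any method that comes close to the exact optimum needs $\Omega(dK)$ bits in the worst case, whatever screening or compression it uses. Allowing slightly more than a factor $\sqrt2$ removes this barrier.

## 8 Conclusion

We have determined the communication cost of $\ell_{2,1}$-regularized MTL up to logarithmic factors, for every constant approximation factor other than $\sqrt2$. The results concern total bits. The protocols are sequential, and we have not optimized their number of rounds, their constants or their dependence on $\epsilon$. The factor exactly $\sqrt2$ and the formulation with an added ridge term are not covered.

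## Appendix A: Technical lemmas

### A.1 Proof of Lemma 2

Put $\theta=\beta/\varrho$ and $y=\theta h_i\|\mathbf b_i\|^2\le\beta$. Let $\xi_i$ be $\Delta_i-(1+\beta)\tilde\Delta_i$ or $\tilde\Delta_i-(1+\beta)\Delta_i$, according to the choice of $\mathbf Z$. Then $\ln\mathbb E[e^{\theta\xi_i\|\mathbf b_i\|^2}\mid\mathcal F_{i-1}]$ equals, respectively,

$$\frac{\Delta_i}{h_i}\big(y+e^{-(1+\beta)y}-1\big)\qquad\text{or}\qquad\frac{\Delta_i}{h_i}\big(e^y-1-(1+\beta)y\big).$$

Both are at most $(\Delta_i/h_i)(y^2-\beta y)\le0$. Since $\mathbf b_i\mathbf b_i^\top$ has rank at most one, $\mathbb E[\exp(\theta\xi_i\mathbf b_i\mathbf b_i^\top)\mid\mathcal F_{i-1}]\preceq\mathbf I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ for symmetric matrices. Using it to remove the terms $i=N,\dots,1$ in turn gives $\mathbb E\operatorname{tr}e^{\theta\mathbf Z}\le r$. The trace is at least $e^{\theta\,\mathrm{eig}_{\max}(\mathbf Z)}$. ∎

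### A.2 Proof of Lemma 3

Put $\mathbf v=\mathbf B^{k\top}\mathbf w$ and $\mathbf w'=\operatorname{diag}(\boldsymbol\omega)\mathbf B^k\mathbf M_k(\boldsymbol\omega)^{-1}\mathbf v$. Then $\mathbf B^{k\top}\mathbf w'=\mathbf v$, so $\mathbf X^{k\top}\mathbf w'=\mathbf X^{k\top}\mathbf w$. Moreover,

$$\sum_j\frac{(w'_j)^2}{\omega_j}=\mathbf v^\top\mathbf M_k(\boldsymbol\omega)^{-1}\mathbf v\le\mathbf v^\top\mathbf M_k(\boldsymbol\zeta)^{-1}\mathbf v=\min_{\mathbf B^{k\top}\mathbf y=\mathbf v}\sum_j\frac{y_j^2}{\zeta_j}\le\sum_j\frac{w_j^2}{\zeta_j}.\qquad∎$$

## Appendix B: Convergence analysis

We use $\chi\ge10$ and $d/\beta\le\chi$ throughout. Expectations within one run are conditional on its input $\Gamma$.

We first check that the algorithm is well defined. Comparing (5) with $\mathbf w_\star^k$ and using $\zeta_j^k\ge\delta$ gives

$$F_t+\frac{Q_t}2\le\Gamma+\frac{\Gamma^2}{2\delta}\le\frac{\Gamma d}\beta,\qquad\sum_k\|\mathbf u_t^k\|^2\le\frac{Q_t}\delta\le\frac{2d^2}{\beta^2}.\tag{7}$$

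Hence $\sum_k\nu_k\le\Lambda$. Given the past, feature $j$ receives the vote in step $t$ with probability $g_{t,j}/\Lambda$.

### B.1 Proof of Lemma 4

Fix $t$ and $k$. For a step $i<t$, let $j_i$ be the feature voted for, and let $\Delta_i$ and $\tilde\Delta_i$ be the increments of its two weights. Let $c_i\in(0,1]$ be the decay factor applied to these increments before step $t$. It is deterministic.

Set $\mathbf b_i=\sqrt{c_i}\,\mathbf b_{j_ik}$ if $j_i\notin\mathcal H_k$, and $\mathbf b_i=\mathbf 0$ otherwise. If there is no vote, the increments and $\mathbf b_i$ are zero. Let $\mathcal F_{i-1}$ contain everything before the Poisson draw of step $i$. Lemma 2 applies with $\varrho=h\tau$, for which $\beta/\varrho=\ell/\delta$.

The two weight vectors have the same initial value, the view is exact on $\mathcal H_k$ apart from the added $\delta$, and $\mathbf M_k(\mathbf 1)=\mathbf I$. Therefore

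$$\mathbf M_k(\boldsymbol\eta_t)-(1+\beta)\mathbf M_k(\boldsymbol\zeta^k_t)\preceq\mathbf S-(1+\beta)\tilde{\mathbf S}-\delta\mathbf I,$$

$$\mathbf M_k(\boldsymbol\zeta_t^k)-\mathbf M_k(\boldsymbol\omega_t)\preceq\tilde{\mathbf S}-(1+\beta)\mathbf S-\delta\mathbf I.$$

Summing the bounds of Lemma 2 over both inequalities and all workers gives $\mathbb Ee^{\ell\sigma_t/\delta}\le2Kme^{-\ell}\le\chi^{-9}$. The claims follow from Markov's inequality and $[x]_+\le e^x$. ∎

### B.2 Proof of Lemma 5

**Comparing $R$ and $Q$.** Write $\mathbf u_t^k=\mathbf B^k\mathbf v_k$, so that $\|\mathbf v_k\|=\|\mathbf u_t^k\|$. By (6),

$$R_t=\sum_k\mathbf v_k^\top\mathbf M_k(\boldsymbol\eta_t)\mathbf v_k,\qquad Q_t=\sum_k\mathbf v_k^\top\mathbf M_k(\boldsymbol\zeta_t^k)\mathbf v_k.$$

Thus $R_t\le(1+\beta)Q_t+2\chi^2[\sigma_t]_+$ by (7). Lemma 4 and (7) give

$$\bar R\le(1+\beta)\bar Q+\beta\Gamma\le3\Gamma d/\beta.\tag{8}$$

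**Balance of weight.** The initial total weight is $\beta\Gamma$, and votes add $\beta L\bar R$ in expectation. Weights only grow within an epoch. Each decay therefore removes at least $\beta/(1+\beta)$ times the average of $N_t$ over its epoch. With $\boldsymbol\eta_{\rm end}$ the final weights,

$$\mathbb E\|\boldsymbol\eta_{\rm end}\|_1+\frac{\beta L}{1+\beta}\bar N\le\beta\Gamma+\beta L\bar R.\tag{9}$$

Since $L\le5\chi^3$, inequalities (8) and (9) imply

$$\mathbb E\|\boldsymbol\eta_{\rm end}\|_1/\delta\le d+3Ld^2/\beta\le\chi^6.\tag{10}$$

**Number of votes.** We have $\eta_{{\rm end},j}=\delta(1+\beta)^{V_j-L}$. By Jensen's inequality and (10),

$$(\mathbb EV_j-L)\ln(1+\beta)\le6\ln\chi\le0.3\,\beta^2L.$$

Hence $\mathbb EV_j\le(1+\beta)L$. Since $\mathbb EV_j=L\bar g_j$, we also have $\bar g_j\le1+\beta$.

**Objective value.** By (6), $Q_t=\sum_k\langle\mathbf u_t^k,\mathbf w_t^k\rangle$. The subgradient inequality and $\sqrt g\le(1+g)/2$ give

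$$F_t+Q_t\le F(\mathbf W_\star)+\sum_k\langle\mathbf u_t^k,\mathbf w_\star^k\rangle\le F(\mathbf W_\star)+\sum_j\|(\mathbf W_\star)_{j\cdot}\|\,\frac{1+g_{t,j}}2 .$$

Averaging yields $\bar F+\bar Q\le P_\star+\beta\Gamma$, and in particular $\bar Q\le1.1\Gamma$. Now (8) gives $\bar R\le\bar Q+2.1\beta\Gamma\le1.4\Gamma$, and (9) gives

$$\bar N\le(1+\beta)(\bar R+\Gamma/L)\le\bar Q+4\beta\Gamma.$$

**Cost.** The expected number of polls is at most $KL+\sum_j\mathbb EV_j\le(K+2d)L$. In expectation, each worker receives $L$ decay updates, at most $2L\sqrt{dm}$ vote updates, and

$$\beta L\bar R/h\le2L\ell\sqrt{dm}/\beta$$

tokens. Apart from its list $\mathcal H_k$ and its first report, a worker sends at most one message for each message it receives. Multiplying by $O(\ell)$ bits proves the bound. ∎

### B.3 Proof of Lemma 6

We first derive a certificate for one run. Let $S_t=\|\delta\mathbf 1+\boldsymbol\eta_t+\tilde{\boldsymbol\eta}_t\|_1$ and

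$$C=\frac1T\sum_t\Big(F_t+\frac{Q_t}2+\frac{S_t}4\Big).$$

The vector $\delta\mathbf 1+\boldsymbol\eta_t+\tilde{\boldsymbol\eta}_t$ dominates every $\boldsymbol\zeta_t^k$. Applying (4) with this vector divided by $\sqrt2$ gives $\|\mathbf W_t\|_{2,1}/\sqrt2\le Q_t/2+S_t/4$. The Poisson increments are unbiased, so $\bar S=\beta\Gamma+2\bar N\le2\bar Q+9\beta\Gamma$. By convexity and Lemma 5,

$$\frac{P_\star}{\sqrt2}\le F(\widehat{\mathbf W})+\frac{\|\widehat{\mathbf W}\|_{2,1}}{\sqrt2}\le C\quad\text{always},\qquad\mathbb EC\le P_\star+4\beta\Gamma.\tag{11}$$

Next, $\max_k\|\mathbf w^k\|_1\le\|\mathbf W\|_{2,1}\le\sum_k\|\mathbf w^k\|_1$ implies $\max_kp_k\le P_\star\le\sum_kp_k$. Each worker reports either that $p_k=0$ or the integer $\lceil\log_2p_k\rceil$. If all $p_k$ vanish, then $P_\star=0$. Otherwise the parties start from

$$\Gamma=K\max_{k:\,p_k>0}2^{\lceil\log_2p_k\rceil}\in[P_\star,2KP_\star].$$

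They repeat the following test $\lceil\log_{4/3}(2K)\rceil$ times. Run Algorithm 1 with $\beta=1/100$. Each worker reports the time average of the optimal value of (5), rounded up to a multiple of $\beta\Gamma/K$. By (7), this takes $O(\ell)$ bits. The master knows $S_t$, so it obtains a number $C'\in[C,C+\beta\Gamma]$. If $C'\le\Gamma/3$, it tells all workers to halve $\Gamma$.

By (11), halving preserves $\Gamma\ge P_\star$. If $\Gamma\ge10P_\star$, then $\mathbb EC'\le0.15\,\Gamma$, so halving occurs with probability at least $1/2$. In all cases, the next value of $\Gamma$ has conditional expectation at most $\frac34\Gamma+\frac52P_\star$. After all repetitions, $\mathbb E\Gamma\le11P_\star$. ∎

### B.4 Proof of Theorem 1

If $P_\star=0$, the parties output zero for both problems. Assume otherwise. The cost follows from Lemmas 5 and 6. The primal bound follows from (11) and $\mathbb E\Gamma\le11P_\star$.

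For the dual bound, put $G_t=F_t+Q_t/2+\|\boldsymbol\omega_t\|_1/2$. Lemma 5 gives $\bar N\le1.5\Gamma$, and hence

$$\overline{\|\boldsymbol\omega\|_1}\le2\Gamma,\qquad\bar G\le\bar F+\bar Q+4\beta\Gamma\le P_\star+5\beta\Gamma.\tag{12}$$

When $\sigma_t\le0$, Lemma 3 and (4) show that $G_t\ge P_\star$. Since $G_t\ge0$ always, Lemma 4 gives $\bar G\ge(1-\chi^{-9})P_\star$. Therefore $\bar F+\bar Q\ge P_\star-5\beta\Gamma$.

The Fenchel equality and (6) give $D(\boldsymbol\alpha_t)=F_t+Q_t$. The function $D$ is concave and $D(\mathbf 0)=\sum_k\inf F_k\ge0$, so

$$D(\widehat{\boldsymbol\alpha})\ge\frac1{(1+\beta)T}\sum_t(F_t+Q_t).\tag{13}$$

The right-hand side has mean at least $P_\star-6\beta\Gamma$, and it lies in $[0,2\chi\Gamma]$ by (7).

It remains to check feasibility. Let $\widehat g_j=\frac1T\sum_tg_{t,j}$. Step $t$ contributes to $(1+\beta)^{-V_j}$ a factor whose conditional mean is $1-\frac{\beta g_{t,j}}{(1+\beta)\Lambda}$. Hence

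$$\mathbb E\Big[(1+\beta)^{-V_j}\exp\Big(\frac{\beta L}{1+\beta}\widehat g_j\Big)\Big]\le1 .$$

By Markov's inequality and (10), with probability at least $1-2\chi^{-4}$, the bracket is at most $\chi^5$ for every $j$ and $\|\boldsymbol\eta_{\rm end}\|_1\le\delta\chi^{10}$. On this event,

$$\frac{\beta L}{1+\beta}\widehat g_j\le15\ln\chi+L\ln(1+\beta)\le\beta L(1+\beta).$$

Thus $\widehat g_j\le(1+\beta)^2$ for all $j$, and $\widehat{\boldsymbol\alpha}$ is feasible by convexity. Discarding the complementary event in (13) loses at most $4\chi^{-3}\Gamma\le\beta\Gamma$. Averaging over $\Gamma$ gives the lower bound $(1-77\beta)P_\star$. ∎

## Appendix C: More details of the second screening step

### C.1 Proof of Theorem 2

Since $t$ is uniform, expectations of quantities at step $t$ are the barred averages.

**Cost.** We have $\sum_j\kappa_{jk}=\operatorname{tr}\mathbf M_k(\boldsymbol\zeta_t^k)^{-1}\le m/\delta$. Each worker therefore sends at most $m/(\delta\kappa_0)=d/(\beta K)$ pairs, each of $O(\ell)$ bits.

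The estimates satisfy $\max_k\kappa_{jk}\le\widehat\kappa_j\le\kappa_0+\sum_k\kappa_{jk}$. Also, the definition of $\sigma_t$ and $\delta\mathbf I\preceq\mathbf M_k(\boldsymbol\zeta_t^k)$ imply

$$\mathbf M_k(\boldsymbol\omega_t)\preceq\big(4+2[\sigma_t]_+/\delta\big)\mathbf M_k(\boldsymbol\zeta_t^k).$$

By Lemma 4 and (12),

$$\mathbb E\sum_jY_j\le\frac\ell{\beta^2}\,\mathbb E\Big[\kappa_0\|\boldsymbol\omega_t\|_1+\sum_k\operatorname{tr}\big(\mathbf M_k(\boldsymbol\zeta_t^k)^{-1}\mathbf M_k(\boldsymbol\omega_t)\big)\Big]\le\frac{7Km\ell}{\beta^2}.$$

A triple in line 4 takes $O(\ell+\log Y_j)$ bits. The whole list takes $O(\ell\sum_jY_j)$ bits, and also $O(d\ell)$ bits in expectation by Jensen's inequality. Line 4 thus costs $\tilde O(K\min\{d,Km/\beta^2\})$.

Finally, $K\sqrt{dm}\le\min\{Kd,\ d+K^2m\}$, so the costs in Lemmas 5 and 6 also fit the stated bound.

**Error.** Condition on the state at step $t$. Apply Lemma 2 to the vectors $\mathbf M_k(\boldsymbol\zeta_t^k)^{-1/2}\mathbf b_{jk}$, with $\Delta_j=\omega_{t,j}$ and $\varrho=\beta^2/\ell$. Except with probability $Kme^{-\ell}$, for all $k$,

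$$\mathbf M_k(\boldsymbol\omega_t)\preceq(1-\beta)\mathbf M_k(\boldsymbol\omega')+\beta\,\mathbf M_k(\boldsymbol\zeta_t^k).$$

If also $\sigma_t\le0$, every worker passes the test in line 5. Thus some worker fails with probability at most $2\chi^{-9}$.

Apply Lemma 3 and (4) to the workers that pass. By the triangle inequality, each worker that fails adds at most $p_k\le\Gamma$ to the objective. Using $\frac{1+\beta}{1-\beta}\le1+3\beta$ and (12),

$$\mathbb EP(\mathbf W)\le\bar F+\frac{\bar Q}2+\frac{\mathbb E\|\boldsymbol\omega'\|_1}2+2K\chi^{-9}\Gamma\le\bar G+4\beta\Gamma\le P_\star+9\beta\Gamma.$$

Averaging over $\Gamma$ gives $(1+99\beta)P_\star$. ∎

## Appendix D: Lower bounds

Let $\Pi_k$ be the conversation on link $k$. Given the public coins, its entropy is at most its expected length, since conversations are prefix-free. In the constructions below, unused features are zero, and unused workers hold one zero instance with label zero.

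### D.1 Proof of Theorem 3

**The bound $\Omega(d)$.** Take an input $A_1,\dots,A_p$ of Lemma 1 with $p=\lfloor256c^2\rfloor+1$. Worker $k\le p$ holds one instance, the indicator vector of $A_k$, with label $1$. Set $\lambda n=1$.

Suppose that the sets have a common element $j_*$. Using only this feature shows that $P_\star\le\sqrt p$. With probability at least $3/4$, the output therefore satisfies $P(\mathbf W)\le4c\sqrt p<p/4$.

Put $a_k=\sum_{j\in A_k\setminus\{j_*\}}|w_j^k|$. If $|w_{j_*}^k|\le a_k$ for all $k\le p$, disjointness outside $j_*$ gives

$$P(\mathbf W)\ge\sum_{k\le p}\big([1-2a_k]_+^2+a_k\big)\ge p/4.$$

So, with probability at least $3/4$, the index $j_*$ is the unique maximizer of $|w_j^k|$ over $j\in A_k$ for some $k$.

Each player announces a maximizer, and the players check whether one of these lies in all sets. This takes $O(p^2\log d)$ bits and never errs on disjoint inputs. Aborting the protocol at twelve times its cost keeps the error at most $1/3$. Lemma 1 now gives $\Omega(d)$.

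**A hard distribution.** Let $a=(200c)^2$. Choose a constant $q_0\ge8a$ such that $\log_2q\le q/(64a^2)$ for all $q\ge q_0$. Replacing $m$ by $\min\{m,\lfloor d/q_0^2\rfloor\}$ changes it by at most a constant factor. We may thus assume that $q=\lfloor\sqrt{d/m}\rfloor\ge q_0$.

Put $N=mq=\Theta(\sqrt{dm})$. If $K<6q\ln d$, then $KN\le6d\ln d$, and the first part proves the theorem. We assume $K\ge6q\ln d$ and prove the bound $\Omega(KN)$.

Arrange $mq^2$ features into $N$ *buckets* of $q$ features, and group the buckets into $m$ *blocks* of $q$ buckets. Write $(i,v)$ for feature $v$ of bucket $i$. The data are generated as follows.

- Each bucket $i$ has an independent uniform hidden value $z_i\in[q]$.
- For each bucket $i$ and worker $k$, independently, a flag $s_{ik}$ equals $1$ with probability $a/q$ and $0$ otherwise. If $s_{ik}=1$, set $v_{ik}=z_i$. Otherwise draw $v_{ik}$ uniformly from $[q]$.
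- Worker $k$ has one instance per block, with label $1$ and with ones at the features $(i,v_{ik})$ of that block.

Let $\Phi$ be the objective (1) with $\lambda=1/(m\sqrt{Kq})$. Consider the matrix with entry $1/a$ in position $((i,z_i),k)$ whenever $s_{ik}=1$, and zeros elsewhere. Each of its predictions has mean $1$ and variance at most $1/a$. Its expected $\ell_{2,1}$-norm is at most $N\sqrt{Ka/q}/a=m\sqrt{Kq/a}$. Hence $\mathbb E\min\Phi\le2/\sqrt a$, and the output of a $c$-approximation satisfies $\mathbb E\Phi(\mathbf W)\le1/100$.

**A good output locates flagged buckets.** By the Chernoff bound and a union bound, with probability at least $1-de^{-K/(3q)}\ge1-1/d$, every feature is chosen with flag $0$ by at most $2K/q$ workers. On this event, the Cauchy–Schwarz inequality gives

$$\sum_{(i,k):\,s_{ik}=0}\big|w^k_{(i,v_{ik})}\big|\le\sqrt{2K/q}\,\|\mathbf W\|_{2,1}\le\sqrt2\,Km\,\Phi(\mathbf W).$$

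Pick a worker and a block uniformly. The prediction is below $1/2$ with probability at most $0.04$. The part of the sum above belonging to this worker and block exceeds $1/8$ with probability at most $0.08\sqrt2+1/d$. For large $d$, neither happens with probability at least $0.8$.

Let each worker *mark* one bucket in each block, with probability proportional to $|w^k_{(i,v_{ik})}|$, or arbitrarily if these all vanish. Let $\rho_k$ be the expected fraction of its marks that have flag $1$. We have shown that

$$\frac1K\sum_k\rho_k\ge0.8\cdot\frac34\ge\frac12.\tag{14}$$

**Locating flagged buckets requires communication.** Fix $k$ and write $v_i=v_{ik}$ and $s_i=s_{ik}$. Regard link $k$ as a two-party protocol. The first party holds $(v_i)$. The second holds $(z_i)$, privately samples the other workers' data, and simulates them and the master. Let $\Pi$ consist of $\Pi_k$ followed by the marks, and put $H_k=\mathbb E|\Pi_k|+m\log_2q$.

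Let $U$ consist of the public coins, all flags $s_i$, and the values $z_i$ with $s_i=1$. Let $U_{-i}$ omit the part concerning bucket $i$. Define

$$I_i=I(v_i;\Pi\mid U_{-i},s_i=0)+I(z_i;\Pi\mid U_{-i},s_i=0).$$

Given $U$, all $2N$ variables $v_i,z_i$ are independent. Superadditivity of information and $\Pr[s_i=0]\ge1/2$ therefore give $\sum_iI_i\le2H_k$.

Fix $i$ and $U_{-i}$, and let $\mu_{vz}$ be the law of $\Pi$ given $v_i=v$ and $z_i=z$. The remaining inputs of the two parties are independent. By the rectangle property of protocols, $\mu_{vz}(\pi)=A(\pi,v)B(\pi,z)$ for some nonnegative functions $A$ and $B$.

Let a dot denote uniform averaging over an index, and put $\mu=\mu_{\bullet\bullet}$. The factorization gives

$$\frac{\mu_{vv}}\mu=\frac{\mu_{v\bullet}}\mu\cdot\frac{\mu_{\bullet v}}\mu .$$

We have $\mathrm{TV}(\mu',\mu)=\mathbb E_\mu[1-\mu'/\mu]_+$, and $[1-rr']_+\le[1-r]_++[1-r']_+$ for $r,r'\ge0$. Hence

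$$\mathrm{TV}(\mu_{vv},\mu)\le\mathrm{TV}(\mu_{v\bullet},\mu)+\mathrm{TV}(\mu_{\bullet v},\mu).$$

The law of $\Pi$ is $\mu$ when $s_i=0$, and is the average of $\mu_{vv}$ over $v$ when $s_i=1$. Averaging over $v$ and $U_{-i}$, and applying the inequalities of Pinsker and Jensen, gives

$$\Pr[i\text{ is marked}\mid s_i=1]-\Pr[i\text{ is marked}\mid s_i=0]\le\sqrt{I_i}.$$

Averaged over $i$, the first probability equals $\rho_k/a$ and the second is at most $2/q$. Thus $\rho_k/a-2/q\le\sqrt{2H_k/N}$.

Averaging over $k$ and using (14) with $q\ge8a$ gives $\frac1K\sum_kH_k\ge N/(32a^2)$. Since $m\log_2q\le N/(64a^2)$, we conclude that $\sum_k\mathbb E|\Pi_k|\ge KN/(64a^2)$. ∎

### D.2 Proof of Theorem 4

**A hard distribution.** Put

$$\gamma=\frac{2-\sqrt2c}3>0,\qquad q=\Big\lceil\frac{2048}{\gamma^6}\Big\rceil,\qquad K'=\lfloor K/2\rfloor,\qquad s=\min\{\lfloor d/q\rfloor,K'm\}.$$

Take $s$ buckets of $q$ features. Let $Z$ contain one independent uniform feature from each bucket. There are two kinds of workers.

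- The $K-K'$ *anchors* hold $s$ instances in total, at most $m$ each. For each $j\in Z$, one of these instances is the unit vector $\mathbf e_j$, with label $1$.
- Each of the $K'$ *followers* holds one instance, equal to $1$ on all $sq$ features, with label $s/\sqrt{K'}$.

In each row $j\in Z$, put $1$ in the column of its anchor and $1/\sqrt{K'}$ in the column of every follower. This matrix fits all labels exactly, so $P_\star\le\sqrt2s$.

Each worker can correct its output locally to fit its labels exactly, by changing one coefficient per instance. A residual $e$ increases the norm by at most $|e|\le e^2/(\lambda n)+\lambda n/4$. The corrected matrix therefore has norm at most the original value of $P$ plus $\lambda n^2/4$. Taking $\lambda=4\gamma s/n^2$, we may assume that the output $\mathbf W$ fits all labels and

$$\mathbb E\|\mathbf W\|_{2,1}\le\sqrt2cs+\gamma s=(2-2\gamma)s.\tag{15}$$

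**Many followers must use many hidden features.** Let $\mathbf V$ consist of the followers' columns. Put $r_j=\|\mathbf V_{j\cdot}\|$ and $a_j=\|\mathbf V_{j\cdot}\|_1/\sqrt{K'}\le r_j$. The followers' labels force $\sum_ja_j\ge s$. The anchors' labels then give

$$\|\mathbf W\|_{2,1}\ge\sum_{j\in Z}\max\{1,a_j\}+\sum_{j\notin Z}a_j\ge2s-\sum_{j\in Z}\min\{1,a_j\}.$$

By (15), $\mathbb E\sum_{j\in Z}\min\{1,a_j\}\ge2\gamma s$. So, in expectation, at least $\gamma s$ features of $Z$ have $a_j\ge\gamma$. Since $\mathbb E\sum_jr_j\le2s$, at most $\gamma s/2$ features have $r_j>4/\gamma$ in expectation. Thus the expected number of $j\in Z$ with both $a_j\ge\gamma$ and $r_j\le4/\gamma$ is at least $\gamma s/2$.

Fix such a $j$. For a uniform follower $k$, the variable $\sqrt{K'}|w_j^k|$ has mean $a_j$ and second moment $r_j^2$. By the Paley–Zygmund inequality, it is at least $\gamma/2$ with probability at least $a_j^2/(4r_j^2)\ge\gamma^4/64$.

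Let $J_k=\{j:\sqrt{K'}|w_j^k|\ge\gamma/2\}$. Summing over followers, we obtain

$$\sum_k\mathbb E|J_k\cap Z|\ge\frac{\gamma^5K's}{128},\qquad\sum_k\mathbb E|J_k|\le\frac{2K'}\gamma\,\mathbb E\sum_ja_j\le\frac{4K's}\gamma.\tag{16}$$

**Information.** For a fixed set $J$, independence of the buckets gives $\ln\mathbb Ee^{|J\cap Z|}\le(e-1)|J|/q\le2|J|/q$. Apply the Donsker–Varadhan inequality $\mathbb E_{\mu'}\phi\le\mathrm{KL}(\mu'\|\mu)+\ln\mathbb E_\mu e^\phi$ to the law of $Z$ given $J_k$ and its prior law. This gives

$$\mathbb E|J_k\cap Z|\le I(Z;J_k)+2\,\mathbb E|J_k|/q .$$

A follower's data and coins are independent of $Z$, so $I(Z;J_k)\le\mathbb E|\Pi_k|$. By (16) and the choice of $q$,

$$\sum_k\mathbb E|\Pi_k|\ge\frac{\gamma^5K's}{256}=\Omega\big(K\min\{d,Km\}\big).\qquad∎$$
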